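# Sample complexity and weak limits of the multimarginal Schrödinger system, uniformly in the number of marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of entropic multimarginal optimal transport from $N$ samples of each of $m$ marginals. For a bounded cost $c$, Li and Chen obtained parametric rates with constants exponential in $m\|c\|_\infty/\varepsilon$. Their central limit theorem for the coupling and their bootstrap theorems require a smooth cost and a fixed $m$. We remove the dependence on $m$ from these results. For every bounded measurable cost, the empirical coupling estimates the integral of a bounded function with mean squared error $O(B^2e^B/N)$ and sub-Gaussian tails, where $B\ge1$ bounds the oscillation of $c/\varepsilon$. For each $m\ge3$, no estimator improves this constant by more than a polynomial in $B$. We also prove Gaussian and bootstrap approximations at rate $N^{-1/2}$, uniformly in $m$ and without smoothness. Finally, for marginals with bounded densities on a cube in $\mathbb R^d$, the empirical multimarginal Schrödinger barycenter converges in $W_1$ at the exact rate $N^{-\min\{1/2,\,m/d\}}$.

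## 1. Introduction

Multimarginal optimal transport couples several distributions at once. It is used to compute barycenters, aggregate risks and model interacting particles. Let $\nu_1,\dots,\nu_m$, $m\ge2$, be probability measures on Polish spaces $\mathcal X_1,\dots,\mathcal X_m$, let $\nu=\otimes_j\nu_j$, and let $c$ be a bounded measurable function on $\mathcal X=\prod_j\mathcal X_j$. The entropic multimarginal optimal transport (EMOT) problem is
$$
S=\min_{\gamma\in\Pi(\nu_1,\dots,\nu_m)}\int c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\|\nu). \tag{1.1}
$$
Its minimizer $\pi$ is the *Schrödinger coupling*. We observe independent variables $X_i^{(j)}\sim\nu_j$, $i\le N$, $j\le m$. Let $\hat\nu_j$ be the empirical measures, $\hat\nu=\otimes_j\hat\nu_j$, and let $\hat S,\hat\pi$ be the value and minimizer of (1.1) for these marginals.

Li and Chen [17] proved that $\hat S$ and $\hat\pi(g)$, for bounded $g$, converge at rate $N^{-1/2}$. Their argument uses strong concavity of the dual problem, with a modulus that decays exponentially in $m\|c\|_\infty/\varepsilon$. The resulting bounds are informative only when $N$ is exponentially large in $m$.

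We show that the number of marginals has no statistical price of its own. Fix $B\ge0$ with $\sup c-\inf c\le\varepsilon B$, and put
$$
K=e^B,\qquad L=1+B .
$$
One may always take $B=2\|c\|_\infty/\varepsilon$.

### 1.1. Contributions

- We bound the errors of $\hat\pi(g)$ and $\hat S$ with constants independent of $m$ (Theorems 4.1 and 4.2). A sample size of order $KL^2$ suffices for the coupling, however many marginals there are.
- We prove that the factor $K$ for the coupling is minimax optimal up to powers of $L$, for every $m\ge3$ (Theorem 4.3).
- We prove Gaussian and bootstrap approximations with rates, uniformly in $m$, for bounded measurable costs (Theorems 4.4 and 4.5). In particular, this settles bootstrap consistency for $\mathcal C^2$ costs, which is left open in [17].
- We find the exact rate of the empirical barycenter for marginals with bounded densities (Theorem 5.1).

| Quantity | Li and Chen [17] | This paper (bounded $c$) |
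|---|---|---|
| Deviation of $\hat\pi(g)$ | $e^{O(m\lVert c\rVert_\infty/\varepsilon)}C_m\sqrt{t/N}$ | $L\sqrt{Kt/N}$ |
| Mean squared error of $\hat S$ | $m^3\varepsilon^2e^{(10m+10)\lVert c\rVert_\infty/\varepsilon}/N$ | $\varepsilon^2KL^3/N$ |
| Weak limit of $\hat\pi(g)$ | $c\in\mathcal C^2$, fixed $m$, no rate | any $m$, rate $K^3/\sqrt N$ |
| Bootstrap | $c\in\mathcal C^{2k}$, $k\ge d/2+1$, fixed $m$, no rate | any $m$, rate $K^5/\sqrt N$ |
| Barycenter in $W_1$, $d\ge3$ | $N^{-1/d}$ | $N^{-\min\{1/2,m/d\}}$ for bounded densities |

### 1.2. Related work

For two marginals and bounded costs, parametric rates are due to Rigollet and Stromme [18], and central limit theorems to González-Sanz and Hundrieser [12]. Arenas-Velilla, Munk and Rodríguez [2] give functional limits and bootstrap consistency for bounded continuous costs. For two marginals with Lipschitz or power costs, the dependence on $1/\varepsilon$ is polynomial, with a dimension-dependent exponent [13, 16].

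For several marginals, the closest work is [17]. Smooth costs with fixed $m$ are treated in [4, 11], and neural estimators in [19]. Yao, Kim and Schiebinger [22] study the stability of Schrödinger bridges through many marginals along a curve.

From [18, 17] we take the plan of controlling the empirical dual gradient at the population potentials. We replace their strong concavity estimate by a comparison with a product measure, in the spirit of Holley and Stroock [15]. The description of the first-order term as a projection appears for two marginals in Harchaoui, Liu and Pal [14]. Our lower bound encodes repeated doubling in three-way marginal constraints, a device related to the universality construction of De Loera and Onn [8].

### 1.3. Notations

We write $[m]=\{1,\dots,m\}$ and $\gamma(\varphi)=\int\varphi\,d\gamma$, and $\gamma_j$ is the $j$-th marginal of $\gamma$. For a product measure $\mu$ and $A\subset[m]$, put $\mu_A=\otimes_{j\in A}\mu_j$ and $\mu_{-A}=\mu_{[m]\setminus A}$. We also regard $\mu_A$ as the operator that integrates out the coordinates in $A$.

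A function $H=\sum_jh_j(x_j)$ is called *additive*. We write $\operatorname{osc}h=\sup h-\inf h$, $\mathcal L$ for a law, and $W_1$ for the 1-Wasserstein distance. The letter $C$ denotes a universal constant that may change from line to line.

### 1.4. Organization

Section 2 recalls the Schrödinger system, and Section 3 develops the geometry used in the proofs. Section 4 contains the main results and Section 5 the application to barycenters. Proofs are in the Appendix.

## 2. Background and mathematical preliminaries

**Proposition 2.1** ([5, 9]). *There are bounded measurable potentials $f_1,\dots,f_m$ such that $p=\exp\{(\sum_jf_j-c)/\varepsilon\}$ solves the Schrödinger system*
$$
\nu_{-j}\,p=1,\qquad j\in[m]. \tag{2.1}
$$

After modifying each $f_j$ on a null set, we may assume that (2.1) holds everywhere. For any solution of (2.1) and any coupling $\gamma$, the objective in (1.1) equals $\sum_j\nu_j(f_j)+\varepsilon\,\mathrm{KL}(\gamma\|p\nu)$. Hence $\pi=p\nu$ is the unique minimizer and $S=\sum_j\nu_j(f_j)$. Also $\inf c\le S\le\sup c$. We denote the empirical potentials by $\hat f_j$.

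Dividing $c$ by $\varepsilon$ does not change $\pi$. We therefore take $\varepsilon=1$ in Section 3 and in the Appendix.

## 3. Optimization geometry

The density $p$ need not be bounded above or below uniformly in $m$. However, $\pi$ is always comparable to a different product measure. Let $k=e^{\sup c-c}\in[1,K]$ and define
$$
\mu_j=\frac{e^{f_j}\nu_j}{\nu_j(e^{f_j})},\qquad \mu=\otimes_j\mu_j,\qquad Z=\mu(k),\qquad M=\frac KZ,
$$
$$
q=k/Z,\qquad q_j=\mu_{-j}q,\qquad w_j=1/q_j .
$$
By (2.1), $f_j=\log w_j+\text{const}$, and
$$
\pi=q\mu,\qquad \nu_j=q_j\mu_j,\qquad p=q\prod_jw_j,\qquad \frac1Z\le q,\,q_j\le M. \tag{3.1}
$$
In particular, $\operatorname{osc}f_j\le B$, and the conditional laws $\pi(\cdot\mid x_j)=w_j(x_j)q(x_j,\cdot)\mu_{-j}$ satisfy
$$
\pi(\cdot\mid x_j)\le K\mu_{-j}. \tag{3.2}
$$

**Lemma 3.1** (Comparison).

(a) $\sum_j\mu_j((q_j-1)^2)\le M$, $\ \sum_j\nu_j((w_j-1)^2)\le K$, *and* $\sum_j\mathrm{KL}(\nu_j\|\mu_j)\le B$.

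(b) *If $H=\sum_jh_j$ with $h_j\in L^2(\nu_j)$, then $\sum_j\operatorname{Var}_{\nu_j}h_j\le K\operatorname{Var}_\pi H$.*

(c) $\sum_j\operatorname{Var}_{\nu_j}f_j\le2L^2$.

The next result replaces strong concavity of the dual. Put $\psi(x)=e^x-1-x$.

**Proposition 3.2** (Stability). *Let $\lambda,\lambda'$ be product probability measures with $\lambda_j'=e^{\delta_j}\lambda_j$ and $\operatorname{osc}\delta_j\le2B$. Set $\gamma=k\lambda/\lambda(k)$, $\gamma'=k\lambda'/\lambda'(k)$, $\delta=\log(d\gamma'/d\gamma)$ and $J=\mathrm{KL}(\gamma\|\gamma')+\mathrm{KL}(\gamma'\|\gamma)$. Then*
$$
\frac1{2L}\sum_j\lambda_j(\delta_j^2)\le\lambda(\psi(\delta))\le\lambda(k)J, \tag{3.3}
$$
$$
J\le2L\,\lambda(k)\sum_j\Big\|\frac{d(\gamma_j'-\gamma_j)}{d\lambda_j}\Big\|_{L^2(\lambda_j)}^2. \tag{3.4}
$$

Stability thus costs a factor of order $LZ$. Appendix B shows that the squared empirical gradient, in the matching norm, has mean $O(LM/N)$. Since $ZM=K$, only one power of $K$ appears in the final bound.

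For bounded measurable $g$, let $U=\sum_ju_j$, with $\nu_j(u_j)=0$, be the orthogonal projection of $g-\pi(g)$ onto the additive functions in $L^2(\pi)$ with $h_j\in L^2(\nu_j)$. This subspace is closed by Lemma 3.1(b). Define
$$
\sigma^2(g)=\sum_j\nu_j(u_j^2),\qquad \|h\|_*=\max_j\sup_{x_j}\pi(h^4\mid x_j)^{1/4}.
$$
Note that $\sigma$ is a seminorm. It vanishes exactly when all $\pi(g\mid x_j)$ are almost surely constant.

**Lemma 3.3** (Projection). *Let $\|g\|_\infty\le1$. Then $\sigma^2(g)\le K$. There are versions of the $u_j$ with $\operatorname{osc}u_j\le4K$ for which $r=g-\pi(g)-U$ satisfies $\pi(r\mid x_j)=0$ everywhere and $\|r\|_*\le CK$.*

## 4. Main results

The upper bounds in this section hold for all $m\ge2$, $N\ge1$, all marginals, and all bounded measurable $c$ and $g$.

### 4.1. Sample complexity

**Theorem 4.1** (Cost functional).
$$
\mathbb E|\hat S-S|\le C\varepsilon\Big(\frac L{\sqrt N}+\frac{KL^2}N\Big),\qquad \mathbb E(\hat S-S)^2\le\frac{C\varepsilon^2KL^3}N .
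$$

**Theorem 4.2** (Schrödinger coupling). *We have $\mathbb E(\hat\pi(g)-\pi(g))^2\le CKL^2\|g\|_\infty^2/N$. Moreover, for every $t>0$, with probability at least $1-2e^{-t}$,*
$$
|\hat\pi(g)-\pi(g)|\le CL\|g\|_\infty\sqrt{\frac{Kt}N}.
$$

These theorems strengthen [17, Theorems 4.1 and 4.3] and are proved in Appendix C. If the oscillation of the cost grows with $m$, as for an unnormalized sum of pair interactions, then so does $B$. The exponent is still smaller than that of [17] by a factor of order $m$. In general it cannot be reduced further.

**Theorem 4.3** (Lower bound). *For every $m\ge3$ and $B\ge0$, there are finite spaces, a cost with oscillation at most $\varepsilon B$, and a function $g$ with $\|g\|_\infty\le1$ such that, for all $N\ge K^2$,*
$$
\inf_{\hat\theta}\ \sup_{\nu_1,\dots,\nu_m}\mathbb E(\hat\theta-\pi(g))^2\ge\frac K{CL^4N}.
$$
*The infimum is over all estimators.*

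The proof is in Appendix F. The best constant in the $1/N$ rate therefore lies between $K/(CL^4)$ and $CKL^2$, for every $m\ge3$. We do not determine the power of $L$, or the minimax risk for $N<K^2$.

### 4.2. Weak limits

Put $\sigma_S^2=\sum_j\operatorname{Var}_{\nu_j}f_j$.

**Theorem 4.4** (Linearization and Gaussian approximation).
$$
\mathbb E\Big|\hat\pi(g)-\pi(g)-\sum_j\hat\nu_j(u_j)\Big|\le\frac{CK^3\|g\|_\infty}N, \tag{4.1}
$$
$$
\mathbb E\Big|\hat S-S-\sum_j(\hat\nu_j-\nu_j)(f_j)\Big|\le\frac{C\varepsilon KL^2}N. \tag{4.2}
$$
*Furthermore,*
$$
W_1\Big(\mathcal L\big(\sqrt N(\hat\pi(g)-\pi(g))\big),\,\mathcal N(0,\sigma^2(g))\Big)\le\frac{CK^3\|g\|_\infty}{\sqrt N},
$$
$$
W_1\Big(\mathcal L\big(\sqrt N(\hat S-S)\big),\,\mathcal N(0,\sigma_S^2)\Big)\le\frac{C\varepsilon KL^2}{\sqrt N}.
$$

This contains [17, Theorems 4.5 and 4.6] and allows $m$ to grow arbitrarily fast with $N$. The variances may vanish. The proof, in Appendix D, starts from the observation that the remainder in (4.1) is exactly $\hat\pi(r)$.

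### 4.3. Bootstrap inference

Draw $N$ independent points from each $\hat\nu_j$, independently across $j$. Let $\hat\pi^*,\hat S^*$ be the resulting coupling and value, and write $\mathcal L^*$ for the law given the data.

**Theorem 4.5** (Bootstrap).
$$
\mathbb E\,W_1\Big(\mathcal L^*\big(\sqrt N(\hat\pi^*(g)-\hat\pi(g))\big),\,\mathcal N(0,\sigma^2(g))\Big)\le\frac{CK^5\|g\|_\infty}{\sqrt N},
$$
$$
\mathbb E\,W_1\Big(\mathcal L^*\big(\sqrt N(\hat S^*-\hat S)\big),\,\mathcal N(0,\sigma_S^2)\Big)\le\frac{C\varepsilon KL^2}{\sqrt N}.
$$

The proof is in Appendix E. For $\sigma>0$, the Kolmogorov distance to $\mathcal N(0,\sigma^2)$ is at most $C\sqrt{W_1/\sigma}$. Hence the conclusions of [17, Theorems 4.9 and 4.10] hold without any smoothness of $c$ or $g$. We do not claim that the powers $K^3$ and $K^5$ are optimal.

## 5. Multimarginal Schrödinger barycenter

Let $\mathcal X_j=[-1,1]^d$, let $\alpha$ be a probability vector, and put $T_\alpha x=\sum_j\alpha_jx_j$. Building on [1], Li and Chen define the barycenter $\bar\nu_\varepsilon=(T_\alpha)_\sharp\pi$, where the cost is $\sum_{i<j}|\alpha_ix_i-\alpha_jx_j|^2$. Its estimator is $\hat\nu_\varepsilon=(T_\alpha)_\sharp\hat\pi$.

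This cost differs from $-|T_\alpha x|^2$ by an additive function, which does not affect the coupling. Taking $g=h\circ T_\alpha$, the coupling statements of Theorems 4.2, 4.4 and 4.5 therefore apply to $\hat\nu_\varepsilon(h)$ with $B=d/\varepsilon$, for all $m$ and $\alpha$.

For $d\ge3$, [17, Theorem 5.5] gives the rate $N^{-1/d}$ in $W_1$, which is attained when all weight lies on one marginal. For nondegenerate inputs the rate is faster.

**Theorem 5.1** (Exact rate). *Suppose that $m\ge2$, every $\alpha_j>0$, and every $\nu_j$ has a bounded Lebesgue density. Then*
$$
\mathbb E\,W_1(\hat\nu_\varepsilon,\bar\nu_\varepsilon)\asymp N^{-\min\{1/2,\ m/d\}},
$$
*with constants depending on $m,d,\varepsilon,\alpha$ and the marginals.*

The rate is thus parametric once $m\ge d/2$. The proof, in Appendix G, uses the smoothing effect of independent summands, known in density estimation from Frees [10]. Chizat [7] obtains parametric rates for a different, doubly regularized barycenter.

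# Appendix

Throughout, $\varepsilon=1$ and $\|g\|_\infty\le1$. In Appendices B–E we assume
$$
N\ge4KL .
$$
For smaller $N$, Theorems 4.1, 4.2, 4.4 and 4.5 follow by enlarging $C$, since $|\hat\pi(g)-\pi(g)|\le2$, $|\hat S-S|\le B$, $\sigma^2(g)\le K$ and $\sigma_S^2\le2L^2$.

## A. Proofs for Section 3

We use the elementary inequality
$$
\psi(x)\ge\frac{x^2}{2+|x|}. \tag{A.1}
$$
It is clear for $x\ge0$. For $x=-y<0$ it reads $(2+y)e^{-y}-2+y\ge0$, and this expression vanishes at $0$ and is increasing.

**Proof of Lemma 3.1.** (a) The functions $q_j-1$ are the first-order Hoeffding components of $q$ under $\mu$. Their squared norms therefore sum to at most $\mu(q^2)\le M$. The second bound follows from
$$
\nu_j((w_j-1)^2)=\mu_j(w_j(q_j-1)^2)\le Z\mu_j((q_j-1)^2).
$$
Since $\mu$ is a product measure, $\sum_j\mathrm{KL}(\nu_j\|\mu_j)\le\mathrm{KL}(\pi\|\mu)\le B$.

(b) Because $\nu_j\le M\mu_j$ and $\mu\le Z\pi$,
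$$
\sum_j\operatorname{Var}_{\nu_j}h_j\le M\sum_j\operatorname{Var}_{\mu_j}h_j=M\operatorname{Var}_\mu H\le MZ\operatorname{Var}_\pi H .
$$

(c) By (A.1) and $|\log w_j|\le B$,
$$
\operatorname{Var}_{\nu_j}f_j\le2L\,\nu_j(\psi(\log w_j))=2L\,\mathrm{KL}(\nu_j\|\mu_j).
$$
Sum over $j$ and use (a). ∎

**Proof of Proposition 3.2.** Write $\delta=a+\sum_j\delta_j$ with $a$ constant. Since $\lambda_j(e^{\delta_j})=1$, we have $|\delta_j|\le2B$ and
$$
\lambda(\psi(\delta))=\psi(a)+\sum_j\lambda_j(\psi(\delta_j)),\qquad \lambda_j(\psi(\delta_j))=-\lambda_j(\delta_j). \tag{A.2}
$$
With (A.1), this gives the first inequality in (3.3). The second follows from $\lambda\le\lambda(k)\gamma$ and $\gamma(\psi(\delta))=\mathrm{KL}(\gamma\|\gamma')$. Finally, $J=(\gamma'-\gamma)(\delta)=\sum_j(\gamma_j'-\gamma_j)(\delta_j)$. Cauchy–Schwarz and (3.3) give (3.4). ∎

We will also use a fourth-moment bound. Let $V=\sum_jv_j$ and $H=\sum_jh_j$ have centered summands under a product probability measure $\lambda$, with $|v_j|\le b$. Expanding the product and applying Cauchy–Schwarz gives
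$$
\lambda(V^2H^2)\le\big(b^2+3\lambda(V^2)\big)\lambda(H^2). \tag{A.3}
$$

**Proof of Lemma 3.3.** Since $\pi(U^2)\le1$, Lemma 3.1(b) gives $\sigma^2(g)\le K$. Also $\mu(U^2)\le Z\le K$. The projection equations state that, almost everywhere,
$$
u_j(x_j)=\pi\Big(g-\pi(g)-\sum_{l\ne j}u_l\ \Big|\ x_j\Big).
$$
Use this formula to define $u_j$ everywhere, so that $\pi(r\mid x_j)=0$ everywhere.

Let $V_j=\sum_{l\neq j}(u_l-\mu_l(u_l))$. By (3.2), $|\pi(V_j\mid x_j)|\le(K\mu(V_j^2))^{1/2}\le K$. Hence $\operatorname{osc}u_j\le2+2K\le4K$.

By (3.2) and (A.3), $\pi(V_j^4\mid x_j)\le K\mu(V_j^4)\le CK^4$. Since $|r|\le2+|\mu(U)|+4K+|V_j|$, we obtain $\|r\|_*\le CK$. ∎

## B. Bound on the empirical gradient norm

Put $s=1/N$ and $\tilde\mu_j=w_j\hat\nu_j$, so that $\mathbb E\tilde\mu_j=\mu_j$ and $p\hat\nu=q\tilde\mu$. Define operators acting on the $j$-th coordinate by
$$
P_j\varphi=\varphi-\mu_j\varphi,\qquad R_j\varphi=\varphi-q_j\,\mu_j\varphi .
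$$
Operators on different coordinates commute. For $A\subset[m]$, put
$$
P_A=\prod_{j\in A}P_j,\qquad w_A=\prod_{j\in A}w_j,\qquad \Omega_A=\prod_{j\in A}(1-s+sw_j).
$$
For bounded functions $F,G$ of $x_j$,
$$
\mathbb E[\tilde\mu_j(F)\tilde\mu_j(G)]=(1-s)\mu_j(F)\mu_j(G)+s\,\mu_j(w_jFG),
$$
and in particular
$$
\operatorname{Var}\tilde\mu_j(F)=s\,\mu_j\big(w_j(R_jF)^2\big). \tag{B.1}
$$
Let $\Lambda\subset A$ contain each element independently with probability $s$. By independence of the samples, for bounded $\varphi=\varphi(x_A)$,
$$
\mathbb E(\tilde\mu_A\varphi)^2=\mathbb E_\Lambda\,\mu_\Lambda\big(w_\Lambda(\mu_{A\setminus\Lambda}\varphi)^2\big). \tag{B.2}
$$
Lemmas B.1–B.3 also hold, with the same proofs, in the deterministic case $s=0$, $\tilde\mu=\mu$. That case is used in Appendix C.

**Lemma B.1.** *If a probability measure $\gamma$ satisfies $\gamma\le K\mu_A$, then $\gamma(\Omega_A^2)\le e^2$.*

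*Proof.* Put $\chi_j^2=\nu_j((w_j-1)^2)$, so that $\sum_j\chi_j^2\le K$. We have $\mu_j(w_j-1)=\chi_j^2$, $\mu_j((w_j-1)^2)\le K\chi_j^2$ and $|w_j-1|\le K$.

Let $Y=K^{-1}\sum_{j\in A}(w_j-1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mu_A(e^Y)\le e^2$. Hence $\gamma(e^Y)\le Ke^2\le e^{2L}$. As $2sK\le1/L$, Jensen's inequality gives
$$
\gamma(\Omega_A^2)\le\gamma(e^{2sKY})\le\gamma(e^Y)^{2sK}\le e^2. \qquad ∎
$$

**Lemma B.2.** *For $t\in\{0,1,2\}$ and bounded $\varphi=\varphi(x_A)$,*
$$
\sum_{T\subset A,\ |T|=t}\mathbb E\,\mu_T\big((P_T\tilde\mu_{A\setminus T}\varphi)^2\big)\le4\mu_A(\varphi^2\Omega_A).
$$

*Proof.* By (B.2), the term indexed by $T$ equals
$$
(1-s)^{-t}\,\mathbb E_\Lambda\Big[\mathbf 1_{\{\Lambda\cap T=\emptyset\}}\,\mu_{\Lambda\cup T}\big(w_\Lambda(P_T\mu_{A\setminus(\Lambda\cup T)}\varphi)^2\big)\Big].
$$
Fix $\Lambda$ and $x_\Lambda$. The functions $P_T\mu_{A\setminus(\Lambda\cup T)}\varphi$ are distinct Hoeffding components of $\varphi(x_\Lambda,\cdot)$, so their squared norms sum to at most $\mu_{A\setminus\Lambda}(\varphi^2)$. Now use $\mathbb E_\Lambda w_\Lambda=\Omega_A$ and $(1-s)^{-2}\le4$. ∎

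In the next lemma, bounding $w_l$ by $Z$ would lose a power of $K$. We use instead that the sets where $w_l$ is large have total mass $O(B)$.

**Lemma B.3.** *For bounded $h$ and $t\in\{0,1\}$,*
$$
\mathcal I_t(h):=\sum_{|T|=t}\ \sum_{l\notin T}\mathbb E\,\mu_{T\cup\{l\}}\Big(w_l\big(R_lP_T\tilde\mu_{-(T\cup\{l\})}(qh)\big)^2\Big)\le CML\|h\|_*^2 .
$$

*Proof.* Assume $\|h\|_*\le1$ and put $\varphi=qh$. From $q\le M$, Cauchy–Schwarz, (3.2) and Lemma B.1,
$$
\mu_{-l}(\varphi^2\Omega_{-l})\le Mq_l\,\pi(h^2\Omega_{-l}\mid x_l)\le eMq_l,\qquad \mu(\varphi^2\Omega_{[m]})\le eM. \tag{B.3}
$$
Integrating the first bound over $x_l$ and using Jensen's inequality also gives $\mu_{-l}((\mu_l\varphi)^2\Omega_{-l})\le eM$.

Let $\eta_l=\mu_l((\sqrt{q_l}-1)^2)$. Then $\eta_l\le\mathrm{KL}(\nu_l\|\mu_l)$, so $\sum_l\eta_l\le B$. Moreover $\mu_l(q_l<1/2)\le12\eta_l$.

On $\{q_l\ge1/2\}$, write $R_lF=P_lF-(q_l-1)\mu_lF$ and use $w_l(q_l-1)^2\le6(\sqrt{q_l}-1)^2$. On $\{q_l<1/2\}$, use $w_l(R_lF)^2\le2w_lF^2+(\mu_lF)^2$ and $1\le12(\sqrt{q_l}-1)^2$. This gives
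$$
\mu_l\big(w_l(R_lF)^2\big)\le4\mu_l\big((P_lF)^2\big)+12\eta_l(\mu_lF)^2+2\int_{\{q_l<1/2\}}w_lF^2\,d\mu_l .
$$
Insert $F=P_T\tilde\mu_{-(T\cup\{l\})}\varphi$, integrate against $\mu_T$, take expectations, and sum over $T$ and $l$. We bound the three resulting sums by Lemma B.2 and (B.3).

- For the first, apply the lemma to $\varphi$ with sets of size $t+1$. The sum is at most $CM$.
- For the second, apply it to $\mu_l\varphi$ with $A=[m]\setminus\{l\}$. The sum is at most $CM\sum_l\eta_l\le CMB$.
- For the third, apply it to $\varphi(x_l,\cdot)$ with the same $A$. The factor $q_l$ in (B.3) cancels $w_l$, so the sum is at most $CM\sum_l\mu_l(q_l<1/2)\le CMB$. ∎

For bounded $h$, define
$$
\zeta_j^h=\hat\nu_{-j}(ph)-\hat\nu(ph),\qquad D(h)^2=\sum_j\hat\nu_j\big(q_j(\zeta_j^h)^2\big).
$$
Up to sign and centering, $(\zeta_j^1)_j$ is the empirical dual gradient at the population potentials.

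**Proposition B.4.** *For bounded $h$, $\operatorname{Var}\hat\nu(ph)\le CML\|h\|_*^2/N$. If $\pi(h\mid x_j)$ is constant for every $j$, then*
$$
\mathbb E D(h)^2\le\frac{CML\|h\|_*^2}N,\qquad \operatorname{Var}\hat\nu(ph)\le\frac{CKL\|h\|_*^2}{N^2}.
$$

*Proof.* Put $\varphi=qh$ and $v=\operatorname{Var}\hat\nu(ph)=\operatorname{Var}\tilde\mu(\varphi)$. Apply the Efron–Stein inequality, treating each of the $m$ samples as one variable. With (B.1), it gives
$$
v\le s\,\mathcal I_0(h),\qquad \sum_j\int\operatorname{Var}(P_j\tilde\mu_{-j}\varphi)\,d\mu_j\le s\,\mathcal I_1(h). \tag{B.4}
$$
The first claim follows from Lemma B.3.

Under the additional hypothesis, $\mu_{-j}\varphi=\pi(h)q_j$, so $R_j\tilde\mu_{-j}\varphi$ has mean zero at every $x_j$. Let
$$
G=\sum_j\mathbb E\,\mu_j\big((R_j\tilde\mu_{-j}\varphi)^2\big).
$$
By (B.4) and $w_j\le Z$, we have $v\le sZG$.

Now $R_j=P_j-(q_j-1)\mu_j$. The variable $\mu_j\tilde\mu_{-j}\varphi$ is a conditional expectation of $\tilde\mu(\varphi)$, so its variance is at most $v$. Hence (B.4) and Lemma 3.1(a) give
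$$
G\le2s\,\mathcal I_1(h)+2Mv\le2s\,\mathcal I_1(h)+2sKG .
$$
Since $2sK\le1/2$, we conclude that $G\le4s\,\mathcal I_1(h)\le CML\|h\|_*^2/N$. This proves the second bound on $v$.

Finally, $\zeta_j^h=\xi_j-\hat\nu_j(\xi_j)$, where $\xi_j=w_jR_j\tilde\mu_{-j}\varphi$. The function $\xi_j$ is independent of the $j$-th sample and has $\nu_j$-mean zero. Also $\sum_j\mathbb E\,\nu_j(q_j\xi_j^2)=G$. Therefore
$$
\mathbb ED(h)^2\le2G+2Ms\sum_j\mathbb E\,\nu_j(\xi_j^2)\le2G+2sKG\le3G. \qquad ∎
$$

## C. Sample complexity of the coupling and the cost functional

**Step 1: an intermediate coupling.** Let $z_j=\tilde\mu_j(1)$, $\lambda_j=\tilde\mu_j/z_j$, $\lambda=\otimes_j\lambda_j$ and
$$
\rho=\frac{p\hat\nu}{\hat\nu(p)}=\frac{k\lambda}{\lambda(k)}.
$$
Let $\mathcal E$ be the event that all $z_j$, their product, and $\hat\nu(p)$ lie in $[1/2,2]$. These variables have mean one. By Lemma 3.1(a),
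$$
\sum_j\operatorname{Var}z_j\le K/N,\qquad \operatorname{Var}\prod_jz_j\le e^{K/N}-1.
$$
Together with Proposition B.4, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le CK/N$. On $\mathcal E$,
$$
\lambda(k)=\frac{Z\hat\nu(p)}{\prod_jz_j}\le4Z,\qquad \lambda_j\le2Z\hat\nu_j,\qquad \hat\nu_j\le2M\lambda_j. \tag{C.1}
$$

We have $\hat\pi=k\lambda'/\lambda'(k)$, where $\lambda'_j\propto e^{\hat f_j}\hat\nu_j$. Proposition 3.2 applies to $(\gamma,\gamma')=(\rho,\hat\pi)$, with $\delta_j=\hat f_j-f_j+\text{const}$. Except in Step 4, the symbols $\lambda,\lambda',\delta,\delta_j,J$ now refer to this pair. Since
$$
\frac{d(\rho_j-\hat\nu_j)}{d\lambda_j}=\frac{z_jq_j\zeta_j^1}{\hat\nu(p)},
$$
inequality (3.4) gives $J\le CLZ\,D(1)^2$ on $\mathcal E$. Proposition B.4 and (3.3) then yield
$$
\mathbb E[J\mathbf 1_{\mathcal E}]\le\frac{CKL^2}N,\qquad \sum_j\lambda_j(\delta_j^2)\le8LZJ\ \text{ on }\mathcal E. \tag{C.2}
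$$

**Step 2: the mean squared error of the coupling.** By Pinsker's inequality, $|\hat\pi(g)-\rho(g)|^2\le J$. Also
$$
\rho(g)-\pi(g)=\frac{\hat\nu\big(p(g-\pi(g))\big)}{\hat\nu(p)}.
$$
By Proposition B.4, the numerator has second moment at most $CML/N$. Combining these facts with (C.2) and the bound on $\mathbb P(\mathcal E^c)$ proves the first claim of Theorem 4.2.

**Step 3: the cost functional.** Let $\ell=\sum_j(\hat\nu_j-\nu_j)(f_j)$, so that $\mathbb E\ell^2\le2L^2/N$. Inserting $c=\sum_jf_j-\log p$ into the empirical objective gives
$$
\mathcal R:=\hat S-S-\ell=\mathrm{KL}(\hat\pi\|\rho)-\log\hat\nu(p).
$$
On $\mathcal E$ we have $|\mathcal R|\le J+2|\hat\nu(p)-1|$, and always $|\mathcal R|\le B+|\ell|$. By (C.2), Proposition B.4 and Cauchy–Schwarz on $\mathcal E^c$, we get $\mathbb E|\mathcal R|\le CKL^2/N$. This proves (4.2) and the first bound of Theorem 4.1.

Since $|\hat S-S|\le B$, we have $(\hat S-S)^2\le|\hat S-S||\ell|+B|\mathcal R|$. Hence $(\hat S-S)^2\le\ell^2+2B|\mathcal R|$, which gives the second bound.

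**Step 4: a deterministic leave-one-out bound.** Let $F=\hat\pi(g)$. Let $F_{li}$ be the same statistic computed after deleting $X_i^{(l)}$ from the $l$-th sample. We claim that, for $v=CKL^2/N$ and every data set,
$$
\sum_{l,i}(F-F_{li})^2\le v,\qquad \max_{l,i}|F-F_{li}|\le v. \tag{C.3}
$$

Regard the empirical problem as an EMOT problem on the index set $[N]^m$ with uniform marginals. In this step only, $\pi,\mu,q,w,Z,M$ refer to that problem. Let $\gamma'$ be the Schrödinger coupling after the deletion, and let
$$
\gamma=\pi(\cdot\mid x_l\ne i)=\pi-\frac{\pi(\cdot\mid x_l=i)-\pi}{N-1}.
$$
Then $\gamma=k\lambda/\lambda(k)$, with $\lambda_l=\mu_l(\cdot\mid x_l\ne i)$ and $\lambda_j=\mu_j$ for $j\neq l$. Since $\mu_l(\{i\})\le Z/N\le1/2$, we have $\lambda(k)\le2Z$. Both sets of potentials have oscillation at most $B$, so Proposition 3.2 applies to $(\gamma,\gamma')$.

The $l$-th marginals of $\gamma$ and $\gamma'$ agree. For $j\ne l$, writing $q_{jl}=\mu_{-\{j,l\}}q$,
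$$
\frac{d(\gamma'_j-\gamma_j)}{d\mu_j}=\frac{w_l(i)q_{jl}(\cdot,i)-q_j}{N-1}.
$$
Define
$$
a_l(i)^2=\sum_{j\ne l}\|w_l(i)q_{jl}(\cdot,i)-q_j\|_{L^2(\mu_j)}^2,\qquad b_l(i)=\pi(g\mid x_l=i)-\pi(g).
$$
By (3.4) and Pinsker's inequality,
$$
(F-F_{li})^2\le\frac{2b_l(i)^2+8LZ\,a_l(i)^2}{(N-1)^2}. \tag{C.4}
$$
We have $R_lP_jq_{jl}=q_{jl}-q_jq_l$ and $b_l=w_lR_l\mu_{-l}(qg)$. Lemma B.3 with $s=0$ therefore gives
$$
\frac1N\sum_{l,i}a_l(i)^2=\mathcal I_1(1)\le CML,\qquad \frac1N\sum_{l,i}b_l(i)^2=\mathcal I_0(g)\le CML .
$$
Summing (C.4) proves the first part of (C.3).

The functions in the definition of $a_l(i)$ are the first-order Hoeffding components of $w_l(i)q(i,\cdot)-\mu_lq$ under $\mu_{-l}$. This is a difference of two probability densities bounded by $K$, so $a_l(i)^2\le2K$. Now (C.4) gives $|F-F_{li}|\le CK\sqrt L/N$, which proves the second part.

**Step 5: concentration.** Let $F$ be a bounded function of independent variables, and let $F_a$ be bounded and not depend on the $a$-th variable. The modified logarithmic Sobolev inequality [3, Theorem 6.6] states that, for all real $\tau$,
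$$
\tau\,\mathbb E[Fe^{\tau F}]-\mathbb Ee^{\tau F}\log\mathbb Ee^{\tau F}\le\sum_a\mathbb E\big[e^{\tau F}\psi(-\tau(F-F_a))\big].
$$
For $|\tau|\le1/v$, (C.3) bounds the right side by $\tau^2v\,\mathbb Ee^{\tau F}$. Thus the derivative of $\tau^{-1}\log\mathbb Ee^{\tau(F-\mathbb EF)}$ is at most $v$ in this range. Integration gives $\log\mathbb Ee^{\tau(F-\mathbb EF)}\le\tau^2v$.

Choosing $\tau=\pm x/(2v)$ yields
$$
\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(4v)},\qquad 0\le x\le2.
$$
For $x>2$ the probability is zero. By Step 2, $|\mathbb EF-\pi(g)|\le C\sqrt v$. Since only $t\ge\log2$ matters, Theorem 4.2 follows. ∎

## D. Weak limits

We prove Theorem 4.4. Take $u_j,U,r$ from Lemma 3.3. The remainder in (4.1) equals $\hat\pi(r)$.

**Step 1: a good event.** Put $D_*=D(r)+D(1)$. Proposition B.4 and Lemma 3.3 give
$$
\mathbb ED_*^2\le\frac{CMLK^2}N,\qquad \mathbb E[\rho(r)^2\mathbf 1_{\mathcal E}]\le\frac{CK^3L}{N^2}. \tag{D.1}
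$$
Define
$$
\mathcal E'=\mathcal E\cap\Big\{\lambda(k)J\le1,\ \ |\rho(r)|\le1,\ \ \sum_j\hat\nu_j(u_j^2)\le2K\Big\}.
$$
The last sum has mean at most $K$ and variance at most $16K^3/N$. With (C.2) and (D.1), this gives $\mathbb P(\mathcal E'^c)\le CK^2L^2/N$. Since $|\hat\pi(r)|\le2+|\sum_j\hat\nu_j(u_j)|$, Cauchy–Schwarz yields
$$
\mathbb E\big[|\hat\pi(r)|\mathbf 1_{\mathcal E'^c}\big]\le CK^2L^2/N. \tag{D.2}
$$
We now work on $\mathcal E'$. From $\hat\pi=e^\delta\rho$,
$$
\hat\pi(r)=\rho(r)+\operatorname{Cov}_\rho(r,\delta)+\rho\big(\psi(\delta)(r-\rho(r))\big). \tag{D.3}
$$

**Step 2: the covariance term.** For additive $H=\sum_jh_j$,
$$
\operatorname{Cov}_\rho(r,H)=\frac1{\hat\nu(p)}\sum_j\hat\nu_j\big(h_j(\zeta_j^r-\rho(r)\zeta_j^1)\big).
$$
Each $\zeta_j$ has $\hat\nu_j$-mean zero, so we may center $h_j$ under $\lambda_j$. Cauchy–Schwarz with weights $w_j$ and $q_j$ then gives
$$
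|\operatorname{Cov}_\rho(r,H)|\le CD_*(\operatorname{Var}_\lambda H)^{1/2}. \tag{D.4}
$$
By (C.2) and (D.1),
$$
\mathbb E\big[|\operatorname{Cov}_\rho(r,\delta)|\mathbf 1_{\mathcal E'}\big]\le C\Big(\frac{MLK^2}N\cdot\frac{ZKL^3}N\Big)^{1/2}=\frac{CK^2L^2}N. \tag{D.5}
$$

**Step 3: the nonlinear term.** The function $r$ need not be bounded uniformly in $m$, so we use the product structure of $\lambda$. Let
$$
v_j=u_j-\lambda_j(u_j),\qquad V=\sum_jv_j,\qquad y_j=e^{\delta_j}-1,\qquad \kappa=\lambda(\psi(\delta)).
$$
Then $|v_j|\le4K$ and, by (C.1), $\lambda(V^2)\le4K^2$. By (3.3), $\kappa\le\lambda(k)J\le1$.

Write $\delta=a+\sum_j\delta_j$. By (A.2), $\psi(a)\le\kappa$, so $|a|\le2$ and $|e^a-1|\le C\sqrt\kappa$. From $|y_j|\le|\delta_j|+\psi(\delta_j)$, (3.3) and (A.2),
$$
\Theta:=\sum_j\lambda_j(|y_jv_j|)\le2K\sqrt{2L\kappa}+4K\kappa\le CK\sqrt{L\kappa}.
$$
Independence under $\lambda'$ and under $\lambda$ gives, respectively,
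$$
\lambda(e^\delta V^2)\le e^a\Big(\lambda(V^2)+\sum_j\lambda_j(y_jv_j^2)+\Theta^2\Big),
$$
$$
\lambda(\delta V^2)\ge\Big(a-\sum_j\lambda_j(\psi(\delta_j))\Big)\lambda(V^2)+\sum_j\lambda_j(\delta_jv_j^2).
$$
Subtracting and using (A.2),
$$
\lambda(\psi(\delta)V^2)\le\kappa\lambda(V^2)+\sum_j\lambda_j(\psi(\delta_j)v_j^2)+4K|e^a-1|\Theta+e^a\Theta^2\le CK^2L\kappa .
$$
Since $\rho\le K\lambda/\lambda(k)$, we obtain $\rho(\psi(\delta)V^2)\le CK^3LJ$ and $|\rho(V)|\le2K^{3/2}$. Also $\rho(\psi(\delta))\le J$ and $|r-\rho(r)|\le2+|V|+|\rho(V)|$. By Cauchy–Schwarz,
$$
\big|\rho\big(\psi(\delta)(r-\rho(r))\big)\big|\le CK^{3/2}L^{1/2}J. \tag{D.6}
$$
By (C.2), the expectation of this term on $\mathcal E'$ is at most $C(KL)^{5/2}/N\le CK^3/N$. Together with (D.1)–(D.3) and (D.5), this proves (4.1). Inequality (4.2) was proved in Appendix C.

**Step 4: the linear terms.** Let $\xi_a$ be independent centered variables with total variance $\sigma^2>0$. Then [6, Chapter 3]
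$$
W_1\Big(\mathcal L\Big(\sum_a\xi_a\Big),\mathcal N(0,\sigma^2)\Big)\le\frac C{\sigma^2}\sum_a\mathbb E|\xi_a|^3\le C\max_a\|\xi_a\|_\infty .
$$
If $\sigma=0$, the left side vanishes. Apply this to $u_j(X_i^{(j)})/\sqrt N$ and to $(f_j(X_i^{(j)})-\nu_j(f_j))/\sqrt N$, which are bounded by $4K/\sqrt N$ and $B/\sqrt N$. Adding $\sqrt N$ times the remainder bounds completes the proof. ∎

## E. Bootstrap validity

We prove Theorem 4.5. Let $\hat\sigma(\cdot)$ and $\hat\sigma_S$ be defined as $\sigma(\cdot)$ and $\sigma_S$, but for the empirical marginals. Theorem 4.4 holds for all marginals, so it applies conditionally on the data. Since $W_1(\mathcal N(0,a^2),\mathcal N(0,b^2))\le|a-b|$, it suffices to prove
$$
\mathbb E|\hat\sigma(g)-\sigma(g)|\le\frac{CK^5}{\sqrt N},\qquad \mathbb E|\hat\sigma_S-\sigma_S|\le\frac{CKL^2}{\sqrt N}. \tag{E.1}
$$
The two differences are bounded by $\sqrt K$ and $2L$. The events $\mathcal E'^c$ and $\mathcal E^c$, respectively, therefore contribute no more than the right sides.

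**Step 1: fixed functions.** Let $\nu_j(h_j)=0$, $|h_j|\le b$ and $\tau^2=\sum_j\nu_j(h_j^2)$. The variable $\sum_j\hat\nu_j(h_j^2)$ has mean $\tau^2$ and variance at most $b^2\tau^2/N$. Also $\mathbb E\sum_j\hat\nu_j(h_j)^2=\tau^2/N$. Hence
$$
\mathbb E\Big|\Big(\sum_j\operatorname{Var}_{\hat\nu_j}h_j\Big)^{1/2}-\tau\Big|\le\frac{b+\tau}{\sqrt N}. \tag{E.2}
$$

**Step 2: the cost.** On $\mathcal E$, (C.1) and (C.2) give $\sum_j\operatorname{Var}_{\hat\nu_j}(\hat f_j-f_j)\le16KLJ$. The triangle inequality, (C.2), and (E.2) with $h_j=f_j-\nu_j(f_j)$ prove the second bound in (E.1).

**Step 3: the coupling.** We have $\hat\sigma^2(U)=\sum_j\operatorname{Var}_{\hat\nu_j}u_j$ and $|\hat\sigma(g)-\hat\sigma(U)|\le\hat\sigma(r)$. By (E.2), it remains to bound $\hat\sigma(r)$ on $\mathcal E'$. Lemma 3.1(b) for the empirical problem gives
$$
\hat\sigma(r)\le\sqrt K\,\sup\{\operatorname{Cov}_{\hat\pi}(r,H):H\text{ additive},\ \operatorname{Var}_{\hat\pi}H\le1\}.
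$$
Fix such an $H$. Then $\sum_j\operatorname{Var}_{\hat\nu_j}h_j\le K$. Since $\lambda_j,\lambda_j'\le2K\hat\nu_j$, both $H$ and $U$ have variance at most $4K^2$ under $\lambda$ and under $\lambda'$.

Let $\Phi(x,x')=(r(x)-r(x'))(H(x)-H(x'))$. By (A.3), $\Phi^2$ has integral at most $CK^4$ under $\lambda^{\otimes2}$ and $\lambda'^{\otimes2}$. Its integral is therefore at most $CK^6$ under $\rho^{\otimes2}$ and $\hat\pi^{\otimes2}$.

For probability measures $Q,Q'$, Cauchy–Schwarz and $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le\mathrm{KL}(Q\|Q')$ give
$$
|Q(\Phi)-Q'(\Phi)|^2\le2\,\mathrm{KL}(Q\|Q')\,(Q+Q')(\Phi^2).
$$
Taking $Q=\hat\pi^{\otimes2}$ and $Q'=\rho^{\otimes2}$, we get $|\operatorname{Cov}_{\hat\pi}(r,H)-\operatorname{Cov}_\rho(r,H)|\le CK^3\sqrt J$. With (D.4),
$$
\hat\sigma(r)\le C\sqrt K\,\big(K^3\sqrt J+KD_*\big)\quad\text{on }\mathcal E'.
$$
By (C.2) and (D.1), its expectation on $\mathcal E'$ is at most $CK^4L/\sqrt N\le CK^5/\sqrt N$. ∎

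## F. The minimax lower bound

We prove Theorem 4.3 using Le Cam's two-point bound [20, Chapter 2]. If two data laws have relative entropy at most $1$ and their target values differ by $\Delta$, then every estimator has mean squared error at least $\Delta^2/C$ under one of them.

It suffices to treat $m=3$, since further spaces may be singletons. If $K<128$, take $c=0$, $\mathcal X_1=\{0,1\}$ and $g(x)=x_1$. The problem is then to estimate a Bernoulli mean, with minimax risk at least $1/(CN)$.

Otherwise, let $n\ge2$ be the largest integer with $4^nn^3\le K$. Then $n\le B$ and $4^n\ge K/(32n^3)$.

**Step 1: the cost.** Let $\mathcal X_j=\mathbb Z/(n+1)\mathbb Z$. Let $A$ consist of $o=(0,0,0)$ and the points
$$
a_i=(i,i,i),\qquad b_i=(i,0,i+1),\qquad b_i'=(0,i,i+1),\qquad 1\le i\le n .
$$
Take $c=B\mathbf 1_{A^c}$ and $g=\mathbf 1_{\{a_n\}}-\mathbf 1_{\{b_n\}}$. Define a signed measure on $A$ by
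$$
\xi(a_i)=2^{i-n},\qquad \xi(b_i)=\xi(b_i')=-2^{i-n},\qquad \xi(o)=2-2^{1-n}.
$$
Its first two marginals vanish. The third has mass $2^{1-n}$ at $1$, mass $-2^{1-n}$ at $0$, and vanishes elsewhere.

**Step 2: a family of Schrödinger couplings.** Every function $y$ on $A$ extends to $H=y(o)+h_1(x_1)+h_2(x_2)+h_3(x_3)$ with $\|H\|_\infty\le12\cdot2^n\|y\|_\infty$. To see this, set $h_j(0)=0$ and define, for $i=n,\dots,1$,
$$
\begin{aligned}
h_1(i)&=y(b_i)-y(o)-h_3(i+1),\\
h_2(i)&=y(b_i')-y(o)-h_3(i+1),\\
h_3(i)&=2h_3(i+1)+y(a_i)-y(b_i)-y(b_i')+y(o).
\end{aligned}
$$
For $0\le t\le2^{-n}$, let $H_t$ extend $\log(1+t\xi)$. Then $\|H_t\|_\infty\le24\cdot2^nt\le24$.

Let $\gamma_t$ have masses $e^{H_t-c}$, and let $\pi_t$ be its normalization. By Section 2, $\pi_t$ is the Schrödinger coupling of its own marginals $\nu_j^t$. We can write $\gamma_t=\gamma_0+t\xi+e_t$, where $e_t$ is supported on $A^c$ and
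$$
\|e_t\|_1\le Cn^32^nt/K\le Ct2^{-n}.
$$

**Step 3: testing.** The total mass of $\gamma_t$ lies between $3n$ and $Cn$, and each marginal of $\gamma_0$ gives every point mass at least $1$. Therefore
$$
\|\nu_j^t-\nu_j^0\|_1\le\frac{Ct2^{-n}}n,\qquad \mathrm{KL}(\nu_j^t\|\nu_j^0)\le\frac{\|\nu_j^t-\nu_j^0\|_1^2}{\min_x\nu_j^0(x)}\le\frac{Ct^24^{-n}}n .
$$
The two data laws thus have relative entropy at most $C_1Nt^24^{-n}/n$, for a universal $C_1\ge1$.

Choose $t=2^n\sqrt{n/(C_1N)}$. This is at most $2^{-n}$, because $N\ge K^2\ge16^nn$. Since $\pi_t(g)-\pi_0(g)\ge t/(Cn)$, the minimax risk is at least
$$
\frac{t^2}{Cn^2}\ge\frac{4^n}{CnN}\ge\frac K{CL^4N}. \qquad ∎
$$

## G. Convergence rate of the barycenter

We prove Theorem 5.1. Implicit constants may now depend on everything except $N$ and the dyadic cubes below. In particular, $\|p\|_\infty\lesssim1$.

**Upper bound.** By (C.2), Pinsker's inequality, Proposition B.4 and the bound on $\mathbb P(\mathcal E^c)$,
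$$
\mathbb E\|\hat\pi-p\hat\nu\|_{\mathrm{TV}}\lesssim N^{-1/2}. \tag{G.1}
$$
Let $\mathcal D_i$ be the partition of $[-1,1]^d$ into $2^{id}$ dyadic cubes. For every $I\ge1$, the multiscale bound [21, Proposition 1] gives
$$
W_1(\hat\nu_\varepsilon,\bar\nu_\varepsilon)\lesssim2^{-I}+\sum_{i=1}^I2^{-i}\sum_{Q\in\mathcal D_i}|\hat\nu_\varepsilon(Q)-\bar\nu_\varepsilon(Q)|. \tag{G.2}
$$
Put $\varphi_Q=p\,\mathbf 1_Q\circ T_\alpha$, so that $\nu(\varphi_Q)=\bar\nu_\varepsilon(Q)$. As in (B.2),
$$
\operatorname{Var}\hat\nu(\varphi_Q)\le\sum_{\emptyset\ne\Lambda\subset[m]}N^{-|\Lambda|}\,\nu_\Lambda\big((\nu_{-\Lambda}\varphi_Q)^2\big).
$$
If $\Lambda\ne[m]$, then at least one coordinate with positive weight and bounded density is integrated out. Hence $\nu_{-\Lambda}\varphi_Q\lesssim|Q|$ pointwise. For $\Lambda=[m]$, we have $\nu(\varphi_Q^2)\lesssim|Q|$. Thus
$$
\operatorname{Var}\hat\nu(\varphi_Q)\lesssim\frac{|Q|^2}N+\frac{|Q|}{N^m}.
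$$
Combining this with (G.1) and (G.2),
$$
\mathbb EW_1(\hat\nu_\varepsilon,\bar\nu_\varepsilon)\lesssim2^{-I}+N^{-1/2}+N^{-m/2}\sum_{i=1}^I2^{i(d/2-1)}.
$$
Choose $2^I\asymp N^{m/d}$. For $d\ge3$, the last term is $O(N^{-m/d})$. For $d\le2$, it is $O(N^{-m/2}\log(2N))$, which is $O(N^{-1/2})$ because $m\ge2$.

**Lower bound.** The means of $\hat\nu_\varepsilon$ and $\bar\nu_\varepsilon$ differ by $\sum_j\alpha_j\int x\,d(\hat\nu_j-\nu_j)$. The marginals are nondegenerate, so the central limit theorem shows that the expected norm of this difference is $\gtrsim N^{-1/2}$.

Moreover, $\bar\nu_\varepsilon$ has a bounded density, while $\hat\nu_\varepsilon$ has at most $N^m$ atoms. For a small constant $a>0$, the balls of radius $aN^{-m/d}$ around these atoms carry at most half of the mass of $\bar\nu_\varepsilon$. Hence $W_1(\hat\nu_\varepsilon,\bar\nu_\varepsilon)\ge aN^{-m/d}/2$. ∎
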